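# An exact well-posedness criterion for Dirichlet obstacle problems of any order on an interval, and its relation to Noor's variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Obstacle problems of odd order are the standard motivation for Noor's general variational inequality. We determine when they are well posed for every linear operator $L=\pm D^n+\cdots$ of order $n\ge2$ with smooth coefficients on $[0,1]$. We impose $k$ Dirichlet conditions at $0$ and $n-k$ at $1$, where $1\le k\le n-1$, and allow all continuous obstacles that are negative at the end points.

Solutions exist, are unique, and are Lipschitz in the load uniformly in the obstacle, if and only if three conditions hold: $|n-2k|\le1$, the leading sign is $(-1)^{n-k}$, and the real eigenvalues of all operators $L+q$ with bounded $q\ge0$ have a common positive lower bound. No monotonicity is assumed. If either of the first two conditions fails, some $C^\infty$ data admit two $C^\infty$ solutions, whatever the lower-order terms. We make the third condition explicit for third-order operators and for disconjugate operators, and we characterize the unique solvability of the Tikhonov-regularized problems.

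We also show that an affine mapping $g$ can express these problems as Noor's inequality only if its linear part acts on smooth functions by multiplication. There is a well-posed fifth-order problem that is $g$-monotone for no injective mapping of this kind.

**Keywords:** general variational inequality; odd-order obstacle problem; regularization; Green's function; disconjugacy

## 1 Introduction and preliminaries

Let $K$ be a closed convex subset of a real Hilbert space $H$. Given mappings $A$ and $g$, Noor's general variational inequality [1] asks for $u$ with $g(u)\in K$ such that

$$\langle A(u),g(v)-g(u)\rangle\ge0\qquad\text{whenever } g(v)\in K. \tag{1.1}$$

The operator $A$ is *$g$-monotone* if $\langle A(u)-A(v),g(u)-g(v)\rangle\ge0$ for all $u,v$. Cho and Petrot [2], extending Kim and Buong [3], regularized (1.1) for a hemicontinuous $g$-monotone $A$ and a continuous, expanding, affine $g$. Like much of the literature, they motivate (1.1) by obstacle problems of odd order. Here we ask when those problems are well posed, and whether $g$-monotonicity accounts for the answer.

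Throughout, $n\ge2$, $1\le k\le n-1$, $D=d/dx$ and

$$L=\sigma D^n+\sum_{i<n}a_i(x)D^i,\qquad \sigma\in\{-1,1\},$$

with real $a_i\in C^\infty[0,1]$. The obstacle problem $\mathrm P(L,f,\psi)$ is

$$u\ge\psi,\qquad Lu\ge f,\qquad (u-\psi)(Lu-f)=0\quad\text{in }(0,1), \tag{1.2}$$

$$u^{(i)}(0)=0\quad(0\le i<k),\qquad u^{(i)}(1)=0\quad(0\le i<n-k). \tag{1.3}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Let $X$ be the space of $u\in H^n(0,1)$ satisfying (1.3). Injectivity and eigenvalues always refer to the domain $X$. Put $m=\lfloor n/2\rfloor$, let $\|\cdot\|_m$ be the norm of $H^m$, and let $\|\cdot\|_{-m}$ be the norm of $H^{-m}=(H^m_0)^*$. Note that $\|F\|_{-m}\le C\|F\|_{L^1}$.

**Definition 1.1** *Data* are pairs $f\in L^2(0,1)$, $\psi\in C[0,1]$ with $\psi(0)<0$ and $\psi(1)<0$. A *solution* is a function $u\in C[0,1]$ such that $u\ge\psi$, the distribution $\mu=Lu-f$ is a nonnegative measure supported in $\{u=\psi\}$, and (1.3) holds.

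The obstacle problem for $L$ is *well posed* if it has exactly one solution for all data and there is a constant $C$, independent of the data, such that solutions with the same obstacle satisfy $\|u_1-u_2\|\le C\|f_1-f_2\|$.

Since $u(0)=u(1)=0$, the support of $\mu$ is compact in $(0,1)$. Thus $u$ is of class $H^n$ near the end points, so that (1.3) makes sense, and $u^{(n-1)}$ has bounded variation.

**Definition 1.2** The problem is *balanced* if $|n-2k|\le1$ and $\sigma=(-1)^{n-k}$. Let $Q=\{q\in L^\infty(0,1):q\ge0\}$ and, with $\inf\emptyset=+\infty$,

$$\Lambda(L)=\inf\{\lambda\in\mathbb R:\ \lambda\text{ is an eigenvalue of }L+q\text{ for some }q\in Q\}.$$

We define $\Lambda(L+p)$ for $p\in L^\infty$ in the same way. Then $\Lambda(L+\alpha)=\Lambda(L)+\alpha$, and $\Lambda(L+q)\ge\Lambda(L)$ for $q\in Q$. The reflection $x\mapsto1-x$ replaces $(\sigma,k)$ by $((-1)^n\sigma,n-k)$ and preserves balance.

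Our main result, Theorem 3.3, states that

$$\text{the obstacle problem for }L\text{ is well posed}\iff\text{it is balanced and }\Lambda(L)>0 .$$

For even order and a coercive form, well-posedness is the theorem of Lions and Stampacchia [4]. For odd order the leading term is formally skew-symmetric, and that theorem does not apply. The customary treatment of the third-order model problem uses (1.1) with $g=D$; see the survey [5], and [6] for numerical work on associated boundary value problems. Proposition 3.9 shows that this choice describes a different problem. We know of no earlier necessary and sufficient condition for the well-posedness of (1.2)–(1.3) in odd order.

The closest precedents are finite-dimensional. A linear complementarity problem is uniquely solvable for all data exactly when its matrix has positive principal minors [7], and nonnegative minors suffice for regularization [8, 9]. The condition $\Lambda(L)\ge0$ is the counterpart of the latter property (Lemma 2.3). The matrix criterion does not detect balance, as Example 3.6 shows.

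Several ingredients of our proofs come from earlier work:

- The weight in Lemma 2.2 is Kato's device for the Korteweg–de Vries equation [10].
- Bounds that are uniform over diagonal perturbations are used for matrices in [11].
- Nonuniqueness through accumulating contacts is known for second-order initial value problems in impact mechanics [12, 13]. Oscillating solutions that die out at a finite point are studied in [14].

The main new steps are the determinant estimate of Lemma 2.4 and the construction of Proposition 3.2.

If $p\in L^\infty$ and $L+p$ is injective, then it maps $X$ onto $L^2$. Its inverse is of trace class and has a continuous kernel $G$, the Green's function. Integration against $G$ also solves the boundary value problem when a measure with compact support in $(0,1)$ is added to the right side. The *principal minors* of $G$ are the determinants $\det[G(x_i,x_j)]_{i,j\le r}$ with $0<x_1<\dots<x_r<1$. We use the following known facts.

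**Lemma 1.3** [15, 16] *For trace class operators $T$, the determinant $\det(I+T)$ is multiplicative and vanishes exactly when $I+T$ is not invertible. The function $z\mapsto\det(I+zT)$ is entire, and*

$$|\det(I+T)|\le e^{\|T\|_{\rm tr}},\qquad |\det(I+T)|\,\|(I+T)^{-1}\|\le e^{\|T\|_{\rm tr}},$$

*the latter when the inverse exists.*

*For a continuous kernel $G$ and $p\in L^\infty$, the Fredholm series*

$$\Delta(p)=1+\sum_{r\ge1}\frac1{r!}\int_{[0,1]^r}\det[G(x_i,x_j)]\prod_{i=1}^rp(x_i)\,dx$$

*vanishes exactly when $w+\int G(\cdot,y)p(y)w(y)\,dy=0$ has a nonzero solution. If $T$ is of trace class with kernel $G$, then $\det(I+zT)=\Delta(z)$.*

An operator $L$ is *disconjugate* if every nonzero solution of $Ly=0$ has at most $n-1$ zeros in $[0,1]$, counted with multiplicity.

**Lemma 1.4** [17, 18] *Let $L$ be disconjugate and $\sigma=(-1)^{n-k}$. Its Green's function satisfies $\det[G(x_i,y_j)]\ge0$ for all increasing tuples $(x_i)$, $(y_j)$ of equal length, and its principal minors are positive.*

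## 2 Regularization

The regularized problem is $\mathrm P(L+\alpha,f,\psi)$ with $\alpha>0$. The following theorem plays the role of [2, Theorem 2.1], but it does not assume that $L$ is $g$-monotone.

**Theorem 2.1** *Suppose that the problem is balanced and $\Lambda(L)\ge0$. There are constants $C,N$, depending only on $L$ and $k$, such that the following hold for all data.*

(1) *For each $\alpha>0$, the problem $\mathrm P(L+\alpha,f,\psi)$ has exactly one solution $U_\alpha(f)$.*

(2) *With $C_\alpha=C\max\{1,\alpha^{-N}\}$ and a common obstacle,*
$$\|U_\alpha(f_1)-U_\alpha(f_2)\|_m\le C_\alpha\|f_1-f_2\|_{-m}.$$

(3) *If the solution set $S$ of $\mathrm P(L,f,\psi)$ is nonempty and bounded in $L^2$, then the $H^m$-distance from $U_\alpha(f)$ to $S$ tends to zero as $\alpha\to0^+$.*

The proof needs three lemmas.

**Lemma 2.2** *In the balanced case there are a smooth function $\rho>0$ on $[0,1]$ and constants $c>0$, $M\ge1$ such that*

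$$\langle(L+M)w,\rho w\rangle\ge c\|w\|_m^2\qquad(w\in X). \tag{2.1}$$

*Proof* Balance gives $X\subset H_0^m$. If $n=2m$, take $\rho=1$. Integration by parts yields
$$\langle Lw,w\rangle=\|w^{(m)}\|^2+O(\|w\|_m\|w\|_{m-1}).$$

If $n=2m+1$, we may assume after reflection that $k=m$. Then $\sigma=(-1)^{m+1}$ and $w^{(m)}(1)=0$. Take $\rho=e^{\gamma x}$. The leading term of $\langle Lw,\rho w\rangle$ is $-\int(\rho w)^{(m)}w^{(m+1)}$. The function $(\rho w)^{(m)}-\rho w^{(m)}=m\rho'w^{(m-1)}+\cdots$ vanishes at both ends. One more integration by parts therefore gives

$$\langle Lw,\rho w\rangle=\tfrac12w^{(m)}(0)^2+\int_0^1\Big[\big(m+\tfrac12\big)\gamma+(-1)^ma_{2m}\Big]\rho\,(w^{(m)})^2+O(\|w\|_m\|w\|_{m-1}).$$

Fix $\gamma$ so that the bracket is at least $1$. In both cases, (2.1) follows from Poincaré's inequality and $\|w\|_{m-1}\le\varepsilon\|w\|_m+C(\varepsilon)\|w\|$. $\square$

**Lemma 2.3** *Let $L'=L+p_0$, with $p_0\in L^\infty$, be injective and have Green's function $G$. Then $\Lambda(L')\ge0$ if and only if all principal minors of $G$ are nonnegative.*

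*Proof* By Lemma 1.3, $\Lambda(L')\ge0$ means that $\Delta(p)\ne0$ for every $p\in L^\infty$ with positive essential infimum. If the minors are nonnegative, then $\Delta(p)\ge1$ for these $p$.

Conversely, suppose that $\Delta$ vanishes at no such $p$. Since $t\mapsto\Delta(tp)$ is continuous and $\Delta(0)=1$, we have $\Delta(p)>0$. Let $p\,dx$ converge weakly to $t\sum_{i\le r}\delta_{x_i}$, where $t>0$. Hadamard's inequality allows us to pass to the limit term by term, and we obtain $\det(I+t[G(x_i,x_j)])\ge0$. Divide by $t^r$ and let $t\to\infty$. $\square$

The hypothesis $\Lambda(L)\ge0$ says only that each operator $L+q+\alpha$ is invertible. The next lemma bounds the inverses uniformly over the unbounded set $Q$.

**Lemma 2.4** *Under the hypotheses of Theorem 2.1, there are $C,N$ such that*

$$\|w\|_m\le C_\alpha\|(L+q+\alpha)w\|_{-m}\qquad(w\in X,\ q\in Q,\ \alpha>0). \tag{2.2}$$

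*Proof* We may assume $\alpha\le1$, since any excess can be absorbed in $q$. By (2.1), $R=(L+q+M)^{-1}$ exists and extends to an operator $H^{-m}\to H_0^m$ whose norm is bounded independently of $q$. The embeddings $L^2\to H^{-m}$ and $H_0^m\to L^2$ are Hilbert–Schmidt. Hence $\|R\|_{\rm tr}\le\tau$ on $L^2$, with $\tau$ independent of $q$.

Put $d(z)=\det(I+(z-M)R)$. Since $I+(z-M)R=(L+q+z)R$, the function $d$ has no zero on $(0,\infty)$. It is positive there because $d(M)=1$. For $\beta>0$, multiplicativity gives

$$d(\beta+z)=d(\beta)\det\big(I+z(L+q+\beta)^{-1}\big).$$

By Lemmas 1.3 and 2.3, the last factor has nonnegative Taylor coefficients in $z$. Letting $\beta\to0$, we find that all Taylor coefficients of $d$ at $0$ are nonnegative.

Consequently $t\mapsto\log d(e^t)$ is convex. It equals $0$ at $t=\log M$, and it is at most $N:=2M\tau$ at $t=\log M+1$. Convexity now gives

$$d(\alpha)\ge(\alpha/M)^N .$$

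With $T=(\alpha-M)R$, Lemma 1.3 yields $\|(I+T)^{-1}\|\le e^{M\tau}(M/\alpha)^N$. The identity

$$(L+q+\alpha)^{-1}=R+(M-\alpha)R(I+T)^{-1}R$$

then proves (2.2). $\square$

*Proof of Theorem 2.1* Write $L_\alpha=L+\alpha$, and let $G$ be its Green's function.

Step 1: Existence. Choose $u^0\in C_c^\infty(0,1)$ and $\gamma>0$ with $u^0\ge\psi+\gamma$. For $\varepsilon>0$ and $t\in[0,1]$, consider

$$u=L_\alpha^{-1}\big(f+t\varepsilon^{-1}(\psi-u)^+\big). \tag{2.3}$$

Let $u$ solve (2.3), and put $w=u-u^0$. Since $w\le-\gamma$ wherever $u<\psi$, we can write $t\varepsilon^{-1}(\psi-u)^+=-qw$ with $q\in Q$. Then $(L_\alpha+q)w=f-L_\alpha u^0$, and (2.2) bounds $\|w\|_m$ independently of $t$ and $\varepsilon$. The right side of (2.3) is a continuous compact map on $C[0,1]$. The Leray–Schauder theorem gives a solution $u_\varepsilon$ for $t=1$.

Let $\mu_\varepsilon=\varepsilon^{-1}(\psi-u_\varepsilon)^+$ and $w=u_\varepsilon-u^0$. By (2.1),

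$$\gamma\int\rho\mu_\varepsilon\le-\langle\mu_\varepsilon,\rho w\rangle\le\langle f-L_\alpha u^0+Mw,\rho w\rangle,$$

so $\mu_\varepsilon$ is bounded in $L^1$. Along a sequence $\varepsilon\to0$, we have $u_\varepsilon\to u$ uniformly and $\mu_\varepsilon\rightharpoonup\mu\ge0$ as measures on $[0,1]$. Since $\int(\psi-u_\varepsilon)^+=O(\varepsilon)$, we get $u\ge\psi$. By uniform convergence, $\mu$ vanishes on $\{u>\psi\}$, a set that contains both end points. Finally $u=\int G(\cdot,y)(f(y)\,dy+d\mu(y))$, so $u$ is a solution.

Step 2: Uniqueness and (2). Let $u_1,u_2$ be any solutions for the loads $f_1,f_2$, with measures $\mu_1,\mu_2$. Put $w=u_1-u_2$ and $\nu=\mu_1-\mu_2$. Then $w\le0$ on $\operatorname{supp}\nu^+$ and $w\ge0$ on $\operatorname{supp}\nu^-$.

Fix $\varepsilon>0$. Choose disjoint compact sets $K_\pm\subset\operatorname{supp}\nu^\pm$ such that $\nu'=\nu^+|_{K_+}-\nu^-|_{K_-}$ is within $\varepsilon$ of $\nu$ in total variation. Choose $\zeta\in C_c^\infty(0,1)$, negative on $K_+$ and positive on $K_-$, and scale it so that $\|\zeta\|_m+\|L_\alpha\zeta\|_{L^1}\le\varepsilon$. With a nonnegative mollifier $\varphi_\delta$, set

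$$w_\delta=L_\alpha^{-1}(f_1-f_2+\nu*\varphi_\delta)+\zeta\in X .$$

As $\delta\to0$, $w_\delta\to w+\zeta$ uniformly. So, for small $\delta$, the function $w_\delta$ is bounded away from zero on the support of $\nu'*\varphi_\delta$ and has the opposite sign there. Hence $\nu'*\varphi_\delta=-qw_\delta$ for some $q\in Q$, and

$$(L_\alpha+q)w_\delta=f_1-f_2+(\nu-\nu')*\varphi_\delta+L_\alpha\zeta .$$

By (2.2), $\|w_\delta\|_m\le C_\alpha(\|f_1-f_2\|_{-m}+O(\varepsilon))$. Let $\delta\to0$, using lower semicontinuity of the norm, and then let $\varepsilon\to0$. This proves (2), and $f_1=f_2$ gives uniqueness.

Step 3: Proof of (3). Suppose that $\alpha_j\to0$, $f_j\to f$ in $L^2$, and $u_j=U_{\alpha_j}(f_j)$ is bounded in $L^2$. A subsequence converges to some $u$ weakly in $L^2$, hence strongly in $H^{-m}$. Since $u_j=U_1(f_j+(1-\alpha_j)u_j)$, part (2) shows that this subsequence converges in $H^m$ and that $u=U_1(f+u)$. Thus $u\in S$.

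It remains to show that $U_\alpha(f)$ is bounded as $\alpha\to0$. Take $u^*\in S$ and $r>\sup_{u\in S}\|u\|$, and suppose that $\|U_{\alpha_j}(f)\|>r$ with $\alpha_j\to0$. We have $U_{\alpha_j}(f+\alpha_ju^*)=u^*$. By continuity, $\|U_{\alpha_j}(f+t_j\alpha_ju^*)\|=r$ for some $t_j\in[0,1]$. The preceding paragraph then produces an element of $S$ of norm $r$, which is impossible. $\square$

## 3 Main results

We begin with a way of producing two solutions.

**Lemma 3.1** *Let $w\in X$, $F\in L^2$, $v\in C[0,1]$ with $v(0),v(1)>0$, and $0\le h_1,h_2\in C_c^\infty(0,1)$. Suppose that*

$$Lw=F+h_1-h_2,\qquad v\ge w^+,\qquad vh_1=(v-w)h_2=0. \tag{3.1}$$

*Then $0$ solves $\mathrm P(L,-h_1,-v)$, and $-w$ solves $\mathrm P(L,-h_1-F,-v)$.*

*Proof* The pairs $(u-\psi,\mu)$ are $(v,h_1)$ and $(v-w,h_2)$, respectively. $\square$

For $\eta>0$, fix a smooth $\Phi_\eta$ with $\Phi_\eta(s)\ge s^+$ for all $s$, with equality for $|s|\ge\eta/2$, and with $\Phi_\eta(0)>0$.

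Let $\mathcal E$ be the space of real solutions of $\sigma W^{(n)}+W=0$ that are bounded on $[0,\infty)$, with norm $|W|_*=\sup_{t\ge0}|W(t)|$. Write $[W](t)=(W(t),\dots,W^{(n-1)}(t))$. The next result brings certain solutions of $Ly=0$ smoothly to rest by forces that always oppose their sign.

**Proposition 3.2** *Let $a\in(0,1)$. There is $\ell>0$ with the following property. Suppose that $y\ne0$ solves $Ly=0$ and that*

$$\big(\ell^iy^{(i)}(a)\big)_{0\le i<n}=[W](0)\quad\text{for some }W\in\mathcal E. \tag{3.2}$$

*Then there are $w,v\in C^\infty[0,1]$ and $0\le h_1,h_2\in C_c^\infty(a,1)$ satisfying (3.1) with $F=0$, such that $w=y$ on $[0,a]$, $w=0$ near $1$, and $v(1)>0$. If $y(0)=0$, then also $v(0)>0$.*

*Proof* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$.

Step 1: One cell. Let $V\in\mathcal E$ with $|V|_*=1$. Let $\tilde L=\sigma D^n+\sum_{i<n}b_iD^i$ have smooth coefficients with $|b_i|\le\eta^2$ on $[0,1]$, and let $\xi\in\mathbb R^n$ satisfy $|\xi-[V](1)|\le\eta^2$. Put

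$$\omega(t)=\chi(V(t)/\eta)\,\chi(t(1-t)/\eta^2).$$

We claim that, for all small $\eta$ and uniformly in these choices, there is a polynomial $P$ of degree less than $n$, with $|P|\le\frac12$ on $[0,1]$, such that the solution of

$$\tilde LY=-\omega V(1+VP),\qquad [Y](0)=[V](0),$$

satisfies $[Y](1)=\xi$ and $|Y-V|\le\eta/2$ on $[0,1]$.

The difference $Z=Y-V$ has zero initial data and solves

$$\tilde LZ=e-\omega V^2P,\qquad e=(1-\omega)V-\sum_{i<n}b_iV^{(i)} .$$

The measure of $\{t\in[0,1]:|V(t)|\le2\eta\}$ tends to zero uniformly on the compact unit sphere of $\mathcal E$. Otherwise a nonzero analytic function would vanish on a set of positive measure. Hence $\|e\|_{L^1}=o(\eta)$ and $\omega V^2\to V^2$ in $L^1$, both uniformly.

As $\eta\to0$, the solution operator $L^1\to C^{n-1}$ of the initial value problem for $\tilde L$ converges in norm to that for $\sigma D^n$. So the linear part of the affine map $P\mapsto[Z](1)$ converges uniformly to

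$$P\mapsto-\sigma\Big(\int_0^1\frac{(1-t)^{n-1-i}}{(n-1-i)!}\,V^2P\,dt\Big)_{0\le i<n}.$$

This map is invertible, since a polynomial in its kernel satisfies $\int V^2P^2=0$. By compactness, its inverse is bounded uniformly in $V$. The equation $[Z](1)=\xi-[V](1)$ therefore has a solution $P=o(\eta)$, and then $Z=o(\eta)$ uniformly. This proves the claim. We fix such an $\eta$.

We have $\tilde LY=H_1-H_2$, where

$$H_1=\omega V^-(1+VP),\qquad H_2=\omega V^+(1+VP).$$

These functions are nonnegative and belong to $C_c^\infty(0,1)$. Moreover,

$$Y\le-\eta/2\ \text{ on }\operatorname{supp}H_1,\qquad Y\ge\eta/2\ \text{ on }\operatorname{supp}H_2. \tag{3.3}$$

Step 2: Joining the cells. Choose $\kappa\in(0,1)$ with $(1-\kappa)|[V](1)|\le\eta^2/2$ whenever $|V|_*=1$. For a large integer $J$ and $j\ge J$, put

$$x_j=a+\frac1J-\frac1j,\qquad \ell_j=x_{j+1}-x_j=\frac1{j(j+1)},\qquad \ell=\ell_J .$$

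Given $W$ as in (3.2), let $W_j(t)=\kappa^{j-J}W(t+j-J)$ and $r_j=|W_j|_*$. Translation by $1$ is invertible and nonexpansive on $\mathcal E$. Hence $c_0r_j\le r_{j+1}\le\kappa r_j$ for some $c_0>0$.

Apply Step 1 with

$$V=W_j/r_j,\qquad b_i(t)=\ell_j^{\,n-i}a_i(x_j+\ell_jt),\qquad \xi_i=\kappa(\ell_j/\ell_{j+1})^iV^{(i)}(1).$$

If $J$ is large enough, independently of $W$, these choices are admissible for all $j\ge J$, and $x_\infty=a+1/J<1$. Denote the resulting functions by $Y_j,H_{1,j},H_{2,j}$. For $x=x_j+\ell_jt$ with $0\le t\le1$, define

$$w(x)=r_jY_j(t),\qquad h_i(x)=r_j\ell_j^{-n}H_{i,j}(t),\qquad \theta(x)=r_j+(r_{j+1}-r_j)\chi(3t).$$

On $[0,a]$, put $w=y$, $h_1=h_2=0$ and $\theta=r_J$.

For $i<n$, both one-sided values of $w^{(i)}$ at $x_j$ equal $\ell_j^{-i}W_j^{(i)}(0)$. Also $Lw=0$ on each side near $x_j$. So $w$ is smooth on $[0,x_\infty)$, and $Lw=h_1-h_2$. Put $v=\theta\,\Phi_\eta(w/\theta)$. Since $\theta\le r_j$ on the $j$th cell, (3.3) gives the remaining relations in (3.1). If $y(0)=0$, then $v(0)=r_J\Phi_\eta(0)>0$.

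Step 3: Smoothness at $x_\infty$. As functions of $t$, the families $H_{i,j}$, $b_i$ and $\theta/r_j$ are bounded in every $C^s[0,1]$, and $\theta/r_j\ge c_0$. By the differential equation, $Y_j$ is also bounded in every $C^s[0,1]$. Hence the derivatives of order $s$ of $w,v,h_1,h_2$ on the $j$th cell are $O(\kappa^jj^{2(n+s)})$, which tends to zero.

All four functions therefore extend smoothly by zero to $[x_\infty,1]$. Finally, add to $v$ a smooth nonnegative function that is supported in $(x_\infty,1]$ and positive at $1$. $\square$

**Theorem 3.3** *Let $L$ and $k$ be as in Section 1.*

(1) *If the problem is not balanced, or if $\Lambda(L)<0$, then there are $C^\infty$ data for which $\mathrm P(L,f,\psi)$ has two distinct $C^\infty$ solutions.*

(2) *The obstacle problem for $L$ is well posed if and only if it is balanced and $\Lambda(L)>0$. In that case the solution map is Lipschitz from the $H^{-m}$-norm to the $H^m$-norm, uniformly in the obstacle.*

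(3) *The problems $\mathrm P(L+\alpha,f,\psi)$ are uniquely solvable for all $\alpha>0$ and all data if and only if the problem is balanced and $\Lambda(L)\ge0$. For injective $L$, the last inequality holds exactly when the principal minors of its Green's function are nonnegative.*

*Proof* (1) Let $n_-,n_0,n_+$ be the numbers of roots of $\sigma z^n+1=0$ with negative, zero and positive real part. Then $\dim\mathcal E=n_-+n_0$. Nonreal roots occur in conjugate pairs, and $1$ is a root exactly when $\sigma=-1$. Hence $\sigma=(-1)^{n_+}$. The roots are equally spaced on the unit circle, so $|n_+-n_-|\le1$ when $n_0=0$.

If both $n_-+n_0\le k$ and $n_++n_0\le n-k$, then $n_0=0$ and $n_-=k$, and the problem is balanced. So in the unbalanced case we may assume, after reflection, that $\dim\mathcal E>k$.

Fix $a\in(0,1)$. The solutions of $Ly=0$ that satisfy (3.2) form a space of dimension greater than $k$. Some nonzero member therefore satisfies the $k$ conditions at $0$. Proposition 3.2 gives a nonzero smooth $w\in X$, and Lemma 3.1 with $F=0$ gives two smooth solutions for the same smooth data.

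If $L$ is not injective, the same conclusion follows from Lemma 3.1 with $0\ne w\in\ker L$, $h_1=h_2=0$ and $v=1+\|w\|_\infty$.

Now let $L$ be injective. Take any $w\in X$ and $q\in Q$, and put $F=(L+q)w$. As $\eta\to0$,

$$\int_{\{|w|\le\eta\}}q|w|\le\|q\|_\infty\,\eta\,\big|\{0<|w|\le\eta\}\big|=o(\eta).$$

So there are nonnegative $h_1\in C_c^\infty(\{w<-\eta\})$ and $h_2\in C_c^\infty(\{w>\eta\})$ with $\|h_1-h_2+qw\|_{L^1}=o(\eta)$. Put

$$w_\eta=L^{-1}(F+h_1-h_2),\qquad v=\Phi_\eta(w_\eta). \tag{3.4}$$

Then $\|w_\eta-w\|_\infty=o(\eta)$, so Lemma 3.1 applies to $w_\eta$ for small $\eta$. If $\Lambda(L)<0$, we can choose $w\ne0$ and $q\in Q$ with $F=0$. Then $w_\eta\ne0$, and both $w_\eta$ and $v$ are smooth. This proves (1).

(2) For sufficiency, apply Theorem 2.1 to $L-\alpha$ with $0<\alpha<\Lambda(L)$.

Conversely, let the problem be well posed with constant $C$. By the proof of (1), it is balanced, $L$ is injective and $\Lambda(L)\ge0$. Suppose that $(L+q)w=\lambda w$ with $w\ne0$, $q\in Q$ and $\lambda$ real. Then $\lambda\ge0$. Use (3.4) with $F=\lambda w$. Lemma 3.1 and the Lipschitz bound give $\|w_\eta\|\le C\lambda\|w\|$. Letting $\eta\to0$, we obtain $\lambda\ge1/C$. Hence $\Lambda(L)\ge1/C$.

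(3) Sufficiency is Theorem 2.1. Necessity follows by applying (1) to each $L+\alpha$. The last assertion is Lemma 2.3. $\square$

For $n=3$ there is, up to reflection, only one balanced case. Here the criterion reduces to initial value problems and is related to Hanan's classes of third-order equations [19].

**Theorem 3.4** *Let $n=3$, $k=2$ and $\sigma=-1$. Let $y_s$ solve $Ly_s=0$ with $y_s(s)=y_s'(s)=0$ and $y_s''(s)=1$. The following are equivalent:*

(a) *there is at most one solution for all data;*

(b) *the obstacle problem for $L$ is well posed;*

(c) *$y_s(x)>0$ whenever $0\le s<x\le1$.*

*Proof* Clearly (b) implies (a).

Assume (c), and let $y_s^\varepsilon$ be the corresponding functions for $L-\varepsilon$. The quotient $y_s^\varepsilon(x)/(x-s)^2$ extends continuously in $(s,x,\varepsilon)$, with value $\frac12$ at $x=s$. Hence (c) also holds for $L-\varepsilon$ with some $\varepsilon>0$.

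Suppose that $(L+q)w=\lambda w$ with $0\ne w\in X$, $q\in Q$ and $\lambda\le\varepsilon$. We may normalize $w''(0)=1$. Variation of constants gives

$$w(x)=y_0^\varepsilon(x)+\int_0^xy_s^\varepsilon(x)\,(q(s)+\varepsilon-\lambda)\,w(s)\,ds .$$

The kernel is nonnegative, so Volterra iteration yields $w(1)\ge y_0^\varepsilon(1)>0$. This contradicts $w\in X$. Thus $\Lambda(L)\ge\varepsilon$, and (b) follows from Theorem 3.3.

Now let (c) fail, so that $y_s(a)=0$ for some $s<a\le1$. We may assume that $L$ is injective, since otherwise (a) fails. Put $w=0$ on $[0,s]$ and $w=y_s$ on $[s,a]$. If $a<1$ and $y_s'(a)=0$, extend $w$ by zero.

If $a<1$ and $y_s'(a)\ne0$, take $\ell$ from Proposition 3.2 and let $y$ solve $Ly=0$ with

$$y(a)=0,\qquad y'(a)=y_s'(a),\qquad y''(a)=-y_s'(a)/\ell .$$

Here $\mathcal E=\{W:W''+W'+W=0\}$, so (3.2) holds. Extend $w$ to $[a,1]$ by the function given by that proposition.

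In every case, $w\in C^1$ is nonzero and satisfies (1.3). The measure $\nu=Lw$ has compact support in $(0,1)$. Its only possible atoms are at $s$ and $a$, where $w=0$. By (3.1), $w\le0$ on $\operatorname{supp}\nu^+$ and $w\ge0$ on $\operatorname{supp}\nu^-$.

Put $u_\pm=\int G(\cdot,y)\,d\nu^\pm(y)$, so that $u_+-u_-=w$. Take a continuous $\zeta\ge0$ that vanishes on $\operatorname{supp}\nu$ and is positive at $0$ and $1$. Both $u_+$ and $u_-$ solve the problem with $f=0$ and $\psi=\min\{u_+,u_-\}-\zeta$. Hence (a) fails. $\square$

Under the hypotheses of Lemma 1.4, the Green's function is nonnegative, and it is positive on the diagonal of the open square. So $L^{-1}$ has positive spectral radius $r(L^{-1})$. By the Krein–Rutman theorem, $\lambda_1=1/r(L^{-1})$ is an eigenvalue of $L$.

**Theorem 3.5** *Let $L$ be disconjugate and $\sigma=(-1)^{n-k}$. Then $\Lambda(L)=\lambda_1$. For real $\lambda$, the following are equivalent:*

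(a) *the obstacle problem for $L-\lambda$ has at most one solution for all $C^\infty$ data;*

(b) *it is well posed;*

(c) *$|n-2k|\le1$ and $\lambda<\lambda_1$.*

*Proof* Step 1: A matrix statement. Let $T$ be a square matrix whose minors are all nonnegative, and let $\lambda\ge0$ with $\lambda r(T)<1$. We show that $T(I-\lambda T)^{-1}$ has nonnegative principal minors. This is a consequence of known eigenvalue monotonicity [20], whose short proof we include.

By Whitney's density theorem [21], we may assume that $T$ is strictly totally positive, meaning that all its minors are positive. Let $E=\operatorname{diag}((-1)^i)$. Then $ET^{-1}E$ and its principal submatrices are also strictly totally positive.

For any strictly totally positive $B$, put $\beta(B)=1/r(B^{-1})$. The matrix $EB^{-1}E$ has positive entries, so $\beta(B)$ is an eigenvalue of $B$ by Perron's theorem. For $0\le t<\beta(B)$, we have $\det(B-t)>0$, and $(B-t)^{-1}=\sum_{j\ge0}t^jB^{-j-1}$ has positive diagonal entries. By Cramer's rule, $\det(B'-t)>0$ for every principal submatrix $B'$ of size one less. Thus $\beta(B')\ge\beta(B)$.

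By induction, all principal minors of $ET^{-1}E-\lambda$ are positive. Jacobi's identity gives the same for its inverse $ET(I-\lambda T)^{-1}E$.

Step 2: Passage to the kernel. Fix $0<\lambda<\lambda_1$. The step kernels $G_s(x,y)=G(\lceil sx\rceil/s,\lceil sy\rceil/s)$, $s\in\mathbb N$, converge uniformly to $G$. By upper semicontinuity of the spectral radius and Lemma 1.4, Step 1 applies to $T_s=s^{-1}[G(i/s,j/s)]_{i,j=1}^s$ for large $s$.

Identify kernels with their operators. Then

$$G_s(I-\lambda G_s)^{-1}=G_s+\lambda G_s(I-\lambda G_s)^{-1}G_s$$

is the step kernel with values $s[T_s(I-\lambda T_s)^{-1}]_{ij}$. The right side shows that it converges uniformly to the Green's function of $L-\lambda$. That function therefore has nonnegative principal minors, and Lemma 2.3 gives $\Lambda(L)\ge\lambda$.

Since $\lambda_1$ is an eigenvalue, $\Lambda(L)=\lambda_1$. The equivalences now follow from Theorem 3.3. At $\lambda=\lambda_1$, statement (a) fails because $L-\lambda_1$ is not injective. $\square$

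**Example 3.6** The obstacle problem for $(-1)^{n-k}D^n$ is well posed exactly when $|n-2k|\le1$.

For instance, let $L=-D^5$ and $k=4$. If the obstacle is imposed at only finitely many interior points, we obtain a linear complementarity problem with matrix $[G(x_i,x_j)]$. It has exactly one solution for all data, by Lemma 1.4 and [7]. Nevertheless, the continuous problem has two smooth solutions for suitable smooth data. By Theorem 3.3(1), the same is true of $L+\alpha$, however large $\alpha$ is.

We now return to (1.1), with $A(u)=Lu-f$ on the domain $X$. Call an injective affine map $g:X\to L^2$ *faithful* if every smooth solution $u$ of (1.2)–(1.3) with smooth data satisfies

$$\langle Lu-f,g(v)-g(u)\rangle\ge0\qquad\text{for all }v\in X\text{ with }v\ge\psi. \tag{3.5}$$

Multiplication by a smooth positive function is faithful, by complementarity.

**Proposition 3.7**

(1) *If $g$ is faithful, there is a measurable $\rho\ge0$, not almost everywhere zero, such that $g(v)-g(0)=\rho v$ for all smooth $v\in X$. In particular, $g=D$ is never faithful.*

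(2) *The operator $L+M$ is $g$-monotone for some real $M$ and some faithful $g$ if and only if the problem is balanced.*

*Proof* (1) We may assume that $g$ is linear. Let $v\in X$ be smooth and nonnegative on an open interval $I\subset(0,1)$, and let $0\le h\in C_c^\infty(I)$. Choose a smooth obstacle $\psi\le\min\{v,0\}$ that vanishes on $\operatorname{supp}h$. Then $0$ solves $\mathrm P(L,-h,\psi)$, and (3.5) gives $\langle h,g(v)\rangle\ge0$. Thus $g(v)\ge0$ almost everywhere on $I$.

Put $v_0=x^k(1-x)^{n-k}$ and $\rho=g(v_0)/v_0\ge0$. This function is nonzero because $g$ is injective. For any smooth $v\in X$, the preceding paragraph gives

$$\Big(\inf_I\frac v{v_0}\Big)g(v_0)\le g(v)\le\Big(\sup_I\frac v{v_0}\Big)g(v_0)\quad\text{a.e. on }I .$$

Taking short intervals with rational end points, we get $g(v)=\rho v$.

(2) Sufficiency is Lemma 2.2. Suppose that the problem is unbalanced and that $L+M$ is $g$-monotone for a faithful $g$. As in Theorem 3.3, we may assume $\dim\mathcal E>k$.

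For any $a\in(0,1)$, the construction there, applied to $L+M+1$, gives a smooth $w\in X$ with $w\,(L+M+1)w\le0$ and only finitely many zeros in $[0,a]$. Then

$$0\ge\langle(L+M+1)w,\rho w\rangle\ge\int\rho w^2 .$$

So $\rho=0$ almost everywhere on $[0,a]$. Since $a$ is arbitrary, this contradicts (1). $\square$

Thus $g$-monotonicity characterizes balance once a large multiple of the identity is added. It does not characterize well-posedness.

**Example 3.8** Let $L=D^5-bD^4$ and $k=3$. The problem is balanced, and $L=e^{bx}De^{-bx}D^4$ is disconjugate by Rolle's theorem. By Theorem 3.5, it is well posed for every real $b$. We show that, for large $b$, $L$ is $g$-monotone for no faithful $g$.

Put $v_0=x^3(1-x)^2$ and $d=x(1-x)$. Let $w_0$ be smooth, equal to $x^3+x^4$ near $0$ and to $(1-x)^2+(1-x)^4$ near $1$. Then $w_0w_0^{(4)}\ge24v_0$ near both ends. Let $w_1=d^4\cos\xi x$ and $w_2=d^4\sin\xi x$. With $\phi=d^4$,

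$$w_1w_1^{(4)}+w_2w_2^{(4)}=\xi^4\phi^2-6\xi^2\phi\phi''+\phi\phi^{(4)}\ge\tfrac12\xi^4d^8-Cd^4,$$

where $C$ is independent of $\xi$. Since $d^4=o(v_0)$ at both ends, we can fix $\xi$ so large that $\sum_iw_iw_i^{(4)}\ge v_0$ on $[0,1]$.

All three functions belong to $X$, so $|\sum_iw_iw_i^{(5)}|\le b_0v_0$ for some $b_0$. For $b>b_0$, we obtain $\sum_iw_iLw_i<0$ on $(0,1)$. Hence $\sum_i\langle Lw_i,\rho w_i\rangle<0$ for every $\rho$ allowed by Proposition 3.7(1).

The customary model problem [5] has a different condition at $1$:

$$u\ge\psi,\quad -u'''\ge f,\quad(u-\psi)(u'''+f)=0,\qquad u(0)=u'(0)=u'(1)=0. \tag{3.6}$$

Here we require $u\in C^1[0,1]$, and $-u'''-f$ is a nonnegative measure on $(0,1)$ supported in the contact set. The choice $g=D$ leads to minimizing $\int(v'')^2-2\int fv'$ over the functions $v\in H^2$ that satisfy $v\ge\psi$ and these boundary conditions. That strictly convex coercive problem has exactly one solution whenever $\psi$ is continuous and $\psi(0)<0$. Part (2) below shows that it is not equivalent to (3.6).

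**Proposition 3.9**

(1) *If $f\in L^2$, $\psi\in C^1[0,1]$, $\psi(0)<0$ and $\psi'(1)<0$, then (3.6) has exactly one solution.*

(2) *If $f=0$ and $\psi=2x^2-1$, then (3.6) has no solution.*

*Proof* (1) We use $g(w)=(1-x)w$. If $w$ satisfies the boundary conditions and $w''$ has bounded variation, integration by parts gives

$$-\int_0^1(1-x)\,w\,dw''=\tfrac32\|w'\|^2. \tag{3.7}$$

A solution has $(u-\psi)'(1)>0$, and therefore $u(1)>\psi(1)$. Its contact set is thus compact in $(0,1)$. So (3.7) applies to the difference of two solutions. Its left side is then nonpositive, which proves uniqueness.

The Green's function is $G(x,y)=\frac12[x^2(1-y)-((x-y)^+)^2]$. It is nondecreasing in $x$, and $G(x,y)/(1-y)$ extends continuously to $[0,1]^2$.

Repeat Step 1 of the proof of Theorem 2.1 with this Green's function and with $u^0=cx^2(3-2x)$ for large $c$. In place of (2.1) and (2.2), identity (3.7) gives

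$$\tfrac32\|w'\|^2+\gamma\int(1-x)\,t\varepsilon^{-1}(\psi-u)^+\le\langle f+(u^0)''',(1-x)w\rangle .$$

This bounds $w$ in $H^1$ and $(1-x)\mu_\varepsilon$ in $L^1$. In the limit we obtain $u\ge\psi$ with

$$u=u_f+\int_{[0,1]}\frac{G(\cdot,y)}{1-y}\,d\tilde\mu(y),\qquad u_f=\int_0^1G(\cdot,y)f(y)\,dy,$$

where $\tilde\mu\ge0$ is supported in $\{u=\psi\}$. The function $u-u_f$ is nondecreasing, and $(u_f-\psi)'(1)>0$. Hence $u-\psi$ is strictly increasing near $1$, and $u(1)>\psi(1)$. So $\tilde\mu$ has compact support in $(0,1)$, and $u$ solves (3.6) with $\mu=\tilde\mu/(1-y)$.

(2) For a solution, $u'$ is concave and $u'(0)=0$. So $u'(x)/x$ is nonincreasing, and hence so is $u(x)/x^2$. On the other hand, $\psi(x)/x^2$ is strictly increasing. Since $u(1)\ge\psi(1)$, there is no contact in $(0,1)$. Thus $u'''=0$, and the boundary conditions force $u=0$. This contradicts $\psi(1)=1$. $\square$

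## 4 Conclusion

For linear operators with smooth coefficients, the conditions (1.3), and obstacles that are negative at the end points, well-posedness is equivalent to balance together with $\Lambda(L)>0$. The regularized problems are all uniquely solvable exactly when the problem is balanced and $\Lambda(L)\ge0$.

Noor's inequality does describe these problems, with $g$ a positive weight rather than a derivative. Monotonicity with respect to a faithful affine $g$, however, covers only part of the well-posed class.

When $\Lambda(L)=0$ in the balanced case, the problem is not well posed. We have decided whether uniqueness alone survives at this threshold only for the operators of Theorems 3.4 and 3.5, where it does not. We have not treated general boundary conditions, and we do not know whether analytic data restore uniqueness in Example 3.6.
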